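# Capacity of Symmetry Breaking Three-Layer Networks: Matching Bounds from Dimension and Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry breaking has been proposed as an implicit bias: weights with a large isotropy group lie in a small fixed point space, and should therefore be learnable from few samples. We determine how much this can yield for three-layer ReLU networks whose input and hidden layers have width $d$, with isotropy taken in the group $S_d$ permuting these layers simultaneously. For every family of isotropy groups closed under conjugation, the pseudodimension is $\Theta(\mathfrak C\log d+\log\mathfrak I)$, where $\mathfrak C$ is the largest dimension of a fixed point space and $\mathfrak I$ is the largest index. For a single group it is $\Theta(\mathfrak C\log d)$, so the known bound is optimal for every such group. The proposed extension of that bound to families fails by a factor of order $d$. Dimension and index also bound from below the error of every estimator, under Gaussian inputs and label noise, when the unknown weights lie near the identity.

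## 1 Introduction

Critical points of symmetric learning problems often retain much of the symmetry of the target. This phenomenon, called symmetry breaking (SB), has led to precise descriptions of minima and Hessians in two-layer networks (Arjevani & Field, 2020). The paper *Geometry & Optimization of Three-Layer Networks*, cited below as GO, develops it for three layers and suggests that it also bears on generalization.

Two measures of symmetry appear in GO. Its spectral theorem is governed by the *index* of the isotropy group. Its Proposition 1 bounds the pseudodimension by $O(\mathfrak C\log(d\log d))$, where $\mathfrak C$ is the largest *dimension* of a fixed point space in a given family of groups. From this, a bound of $o(d)$ up to logarithmic factors is inferred for the groups of the spectral theorem. The supporting proof (GO, Proposition 3) treats one group, fixed in advance. No lower bound is given.

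For unconstrained ReLU networks, the pseudodimension is known up to small factors (Bartlett et al., 2019), and the upper bounds extend to tied weights (Elesedy & Zaidi, 2021). The closest lower bound is that of Sepliarskaia et al. (2024) for group convolutional networks. It is the number of weights times the logarithm of the resolution of the group. There the group is known, and channels and biases may be arranged to suit the construction. We borrow their idea of using the input as a lookup table. Here, however, the architecture is prescribed and the permutation action is arbitrary.

The cost of not knowing the symmetry is familiar from stochastic block models, where $k$ unknown blocks on $d$ vertices have complexity $k^2+d\log k$ (Gao et al., 2015). This corresponds to products of symmetric groups. Soleymani et al. (2026) give algorithms for discovering an unknown invariance group of bounded index. We seek matching bounds for all isotropy groups in $S_d$. For equal-width networks, our contributions are as follows.

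- We show that every isotropy group $G$ gives pseudodimension $\Theta(\dim\mathbb W^G\log d)$. Neither factor in the single-group bound of GO can be improved.

- We determine the order of the pseudodimension for every conjugation-closed family. The logarithm of the index is exactly the missing term. One family with $\mathfrak C=6$ has pseudodimension $\Theta(d\log d)$, contradicting Proposition 1 of GO as stated.

- For the groups of index below $\binom dp$, $1\le p\le d/2$, we obtain $\Theta(p^2\log^2(d/p)/\log d)$. This is $o(d)$ precisely when $p=o(\sqrt{d/\log d})$, and can be $d^{2-o(1)}$ when $p=o(d)$.

- We prove a lower bound for all estimators under Gaussian inputs and label noise. Thus the index term cannot be avoided by changing the complexity measure.

Section 2 fixes the setting, Sections 3 and 4 discuss the results, and Section 5 gives the formal version of the main theorem. Proofs are in the appendices.

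## 2 SYMMETRY BREAKING HYPOTHESIS CLASSES

Let $d\ge2$ and let $\sigma$ be the ReLU. We consider both networks of GO,

$$N(x;W)=\mathbf 1^\top\sigma\big(W^{(2)}\sigma(W^{(1)}x)+x\big),\qquad \bar N(x;W)=w^{(3)}\sigma\big(W^{(2)}\sigma(W^{(1)}x)\big),$$

with $W^{(1)},W^{(2)}\in M(d,d)$. All results hold for either model, with or without hidden biases. We write $f_W$ for the network and $\mathbb W$ for its weight space. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants.

The group $S_d$ acts on matrices by $A^\pi=(A_{\pi(i)\pi(j)})$, on vectors by permuting entries, and hence on $\mathbb W$. This is the group $\Gamma_T$ of GO. It fixes the point $W^\star$ with $W^{(1)}=W^{(2)}=I$, output weights one and biases zero. Set $T=f_{W^\star}$.

**Isotropy groups.** An *isotropy group* is the stabilizer $G\le S_d$ of some $W\in\mathbb W$. Let $\mathbb W^G$ and $\mathcal A_G$ be the spaces of $G$-fixed weights and $G$-fixed matrices. The latter is an algebra, closed under transposition, containing $I$ and $J=\mathbf 1\mathbf 1^\top$. Its dimension $r(G)\ge2$ is the number of $G$-orbits on $[d]^2$, and $2r(G)\le\dim\mathbb W^G\le5r(G)$. Regarding vectors as diagonal matrices, we see that

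$$G=\{\pi: A^\pi=A\text{ for all }A\in\mathcal A_G\}.\tag{2.1}$$

**Families.** For a nonempty set $\mathcal G$ of isotropy groups, let $\mathcal F(\mathcal G)$ consist of the networks whose weights have isotropy group in $\mathcal G$. Put

$$\mathfrak C(\mathcal G)=\max_{G\in\mathcal G}\dim\mathbb W^G,\qquad \mathfrak I(\mathcal G)=\max_{G\in\mathcal G}[S_d:G].$$

The families arising in SB are closed under conjugation. This holds for any family defined by index, and for the isotropy groups of the critical points of any invariant loss.

The *pseudodimension* $\operatorname{Pdim}\mathcal F$ is the largest number of pairs $(x_i,\theta_i)$ on which the patterns $(1[f(x_i)>\theta_i])_i$, $f\in\mathcal F$, take all possible values. Points with isotropy exactly $G$ are dense in $\mathbb W^G$, being the complement of finitely many proper subspaces. Our constructions use strict inequalities, so they may use all of $\mathbb W^G$.

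## 3 DIMENSION AND INDEX DETERMINE THE PSEUDODIMENSION

**Theorem 1** (Informal). *In the setting of Section 2, each dimension of the fixed point space contributes order $\log d$ to the pseudodimension. Closing the family under conjugation adds a term of the order of the logarithm of the largest index, and nothing more.*

| $G$ | $r(G)$ | $G$ alone | All conjugates of $G$ |
|---|---|---|---|
| $S_d$ | $2$ | $\log d$ | $\log d$ |
| $S_p\times S_{d-p}$ | $6$ | $\log d$ | $p\log(d/p)$ |
| $S_{d-p}$ | $p^2+2p+2$ | $p^2\log d$ | $p^2\log d$ |
| $S_2\wr S_{d/2}$ ($d$ even) | $3$ | $\log d$ | $d\log d$ |
| Cyclic shifts | $d$ | $d\log d$ | $d\log d$ |
| Trivial | $d^2$ | $d^2\log d$ | $d^2\log d$ |

Table 1: Order of the pseudodimension, for $2\le p\le d/2$.

**Dimension alone is insufficient.** For the bias-free network $N$, the conjugates of $S_2\wr S_{d/2}$ have $\mathfrak C=6$. Proposition 1 of GO would give $O(\log d)$, whereas the true order is $d\log d$. Measuring isotropy in the larger invariance group of GO does not affect this counterexample, since enlarging a stabilizer can only shrink its fixed point space.

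**The logarithm depends on depth.** Take $G=S_{d-p}$ with $p=\lceil\log d\rceil$. Two-layer networks $\mathbf 1^\top\sigma(Ax)$, $A\in\mathcal A_G$, have pseudodimension $O(\log^2d\,\log\log d)$; see Appendix B. Three-layer networks have pseudodimension $\Theta(\log^3d)$. The extra layer passes a parameter seen by one neuron to order $d$ others, which decode order $\log d$ bits from it.

## 4 THE INDEX PERSISTS UNDER GAUSSIAN INPUTS

Pseudodimension allows arbitrary inputs and weights. The next bound uses the Gaussian inputs of GO and weights close to $W^\star$. Norms $\|\cdot\|_q$ of functions refer to $x\sim\mathcal N(0,I)$.

**Theorem 2.** *Let $G$ be an isotropy group. Suppose we observe $n\ge1$ independent pairs $(x,f_W(x)+\zeta)$, where $x\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,1)$ are independent. For every estimator $\hat f$ there is a point $W$, fixed by a conjugate of $G$ and satisfying $\|W-W^\star\|\le1$, such that*

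$$\mathbb E\|\hat f-f_W\|_2^2\ \ge\ c\min\Big\{1,\ \frac{\dim\mathbb W^G+\log[S_d:G]}{n}\Big\}.$$

For a product of $k$ symmetric groups of equal degree, the numerator has the block model order $k^2+d\log k$. For the six-dimensional spaces above, a sufficiently small constant error requires $\Omega(d\log d)$ samples.

## 5 FORMAL STATEMENT OF THEOREM 1

**Theorem 1** (Formal). *Let $d\ge2$ and consider any of the models of Section 2.*

1. *For every isotropy group $G\le S_d$, $\operatorname{Pdim}\mathcal F(\{G\})\asymp\dim\mathbb W^G\,\log d$.*
2. *For every nonempty family $\mathcal G$ of isotropy groups closed under conjugation in $S_d$,*
$$\operatorname{Pdim}\mathcal F(\mathcal G)\asymp\mathfrak C(\mathcal G)\log d+\log\mathfrak I(\mathcal G).$$

**Corollary 1.** *For $1\le\Lambda\le d!$, the networks whose isotropy group has index at most $\Lambda$ have pseudodimension of order $\log d+\log^2\Lambda/\log d$.*

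Taking $\Lambda=\binom dp-1$ gives the third item of the introduction. For example, $p=\lfloor d/\log d\rfloor$ gives $d^{2-o(1)}$.

Two statements about permutation groups underlie the index term. Call $i,j$ *twins* if $i=j$ or the transposition $(ij)$ lies in $G$. This is an equivalence relation preserved by $G$. If its classes have sizes $n_1,\dots,n_k$, set

$$H(G)=\log\frac{d!}{n_1!\cdots n_k!}.$$

**Proposition 1** (Separation). *For every isotropy group $G$ there is $A\in\mathcal A_G$, with $\|A\|_F=1$, whose $S_d$-orbit contains at least $e^{cH(G)}$ matrices at pairwise distance at least $c$.*

The orbit has at most $[S_d:G]$ elements, and $G$ contains $S_{n_1}\times\dots\times S_{n_k}$. Therefore

$$cH(G)\le\log[S_d:G]\le H(G).\tag{5.1}$$

**Proposition 2** (Counting). *For $\Lambda\ge1$, at most $\Lambda^C$ isotropy groups have index at most $\Lambda$.*

Proposition 2 adapts an enumeration method of Pyber (1993) and relies, through a cited theorem, on the classification of finite simple groups. Neither the lower bounds nor the upper bound for one conjugacy class require it.

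## 6 Concluding remarks

For equal-width three-layer networks, the index that governs the spectral theorem of GO is also an unavoidable part of the statistical complexity of SB. Together with the dimension, it determines the pseudodimension of every conjugation-closed family in $S_d$ up to constants.

The lower bounds concern learning an unknown member of such a class. They leave room for better guarantees for a particular algorithm on a particular target. We also leave open the exact order for general families that are not closed under conjugation.

## References

- Arjevani, Y. and Field, M. (2020). Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. arXiv:2008.01805.
- Aschbacher, M. and Guralnick, R. (1982). Solvable generation of groups and Sylow subgroups of the lower central series. *J. Algebra* 77.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
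- Dixon, J. D. (1967). The Fitting subgroup of a linear solvable group. *J. Austral. Math. Soc.* 7.
- Elesedy, B. and Zaidi, S. (2021). Provably strict generalisation benefit for equivariant models. arXiv:2102.10333.
- Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
- GO. *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle.* Manuscript.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Pyber, L. (1993). Enumerating finite groups of given order. *Ann. of Math.* 137.
- Sepliarskaia, A., Langer, S. and Schmidt-Hieber, J. (2024). On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800.
- Soleymani, A., Tahmasebi, B., Jaillet, P. and Jegelka, S. (2026). Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

## A SEPARATED ORBITS

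The first lemma shows that an orbit is well separated when its rows have few near copies.

**Lemma 1.** *Let $A\in M(d,d)$ and $[d]=P\sqcup Q$. For $i\in Q$ put $\xi_i=(A_{ii},(A_{ij})_{j\in P})$. Let $\kappa>0$ and $w_i\in\{0\}\cup[1/4,\infty)$, and suppose each set*

$$U_i=\{j\in Q:|\xi_j-\xi_i|^2<\kappa w_i\}$$

*has at most $e^{-w_i}|Q|$ elements. With $w=\sum_iw_i$, the orbit of $A$ contains at least $e^{w/80}$ matrices at pairwise squared distance at least $\kappa w/1040$.*

*Proof.* Assume $w>0$. Let $R$ consist of the $\lceil|Q|/20\rceil$ indices of largest weight, so $\sum_Rw_i\ge w/20$. Let $\pi$ be a uniform permutation of $Q$, fixing $P$, and set $Y=\sum_{i\in R}w_i1[\pi(i)\notin U_i]$. Then

$$\|A^\pi-A\|_F^2\ge\sum_{i\in Q}|\xi_{\pi(i)}-\xi_i|^2\ge\kappa Y.$$

Reveal $\pi(i)$, $i\in R$, one at a time. At least $19|Q|/20$ values are always available. For $w_i\ge1/4$, the conditional expectation of $\exp(-13w_i1[\pi(i)\notin U_i])$ is therefore at most

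$$\tfrac{20}{19}e^{-w_i}+e^{-13w_i}\le e^{-w_i/2}.$$

Hence $\mathbb Ee^{-13Y}\le e^{-w/40}$ and $\Pr(Y\le w/1040)\le e^{-w/80}$.

Since the action is isometric, every open ball of squared radius $\kappa w/1040$ centered on the $\mathrm{Sym}(Q)$-orbit contains at most a fraction $e^{-w/80}$ of that orbit. Such balls around a maximal separated subset cover the orbit. ∎

Call an orbit of $G$ on $[d]$ *twin-free* if its twin classes are singletons.

**Lemma 2.** *Let $O$ be a twin-free orbit of an isotropy group $G$, of size $n\ge3$. There is $Z\in\mathcal A_G$ with zero diagonal, zero rows outside $O$, $\|Z\|_{\rm op}\le1$ and $\|Z\|_F^2\ge\sqrt n/4$.*

*Proof.* Write $\Pi_E$ for the orthogonal projection onto $E$. It lies in $\mathcal A_G$ when $E$ is invariant. The diagonal of any member of $\mathcal A_G$ is constant on $O$. Thus, for a matrix with zero rows outside $O$, zero trace implies zero diagonal. Let $V\subseteq\mathbb R^O$ be a real irreducible subrepresentation of largest dimension $v$.

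Suppose $v\le n-\sqrt n/2$. Then some invariant $E\subseteq\mathbb R^O$ has dimension $q\in[\sqrt n/2,\,n-\sqrt n/2]$. Indeed, either $V$ qualifies, or we add irreducible summands until the dimension first reaches $\sqrt n/2$, when it is below $\sqrt n$. Take $Z=\Pi_E-\frac qn\Pi_{\mathbb R^O}$, for which $\|Z\|_F^2=q(n-q)/n\ge\sqrt n/4$.

Otherwise the orthogonal complement $E$ of $V$ in $\mathbb R^O$ has dimension $q<\sqrt n/2$, and $\max(1,q^2)<v$. An invariant subspace of $\mathbb R^O$ of dimension below $v$ projects to zero in $V$, so it lies in $E$. This applies to the constants and to the span of the entrywise products of two elements of $E$. Thus $E$ is a proper unital subalgebra of $\mathbb R^O$, and cannot separate points. It follows that $z=e_i-e_j\in V$ for some $i\ne j$.

If every $X\in\mathcal A_G$ acted on $V$ as a scalar, then $z$ would be an eigenvector of $X$ and $X^\top$ with the same eigenvalue. The transposition $I-zz^\top$ would commute with $\mathcal A_G$, and $i,j$ would be twins by (2.1). So $X\Pi_V\notin\mathbb R\Pi_V$ for some $X\in\mathcal A_G$.

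Choose $\lambda$ so that $Z=\Pi_V(X^\top-\lambda I)\neq0$ has trace zero. Now $ZZ^\top$ is a nonzero positive semidefinite equivariant map on the irreducible space $V$, so after rescaling $ZZ^\top=\Pi_V$. Then $\|Z\|_{\rm op}=1$ and $\|Z\|_F^2=v$. ∎

**Proof of Proposition 1.** If $G=S_d$, then $H(G)=0$ and there is nothing to prove. Otherwise, by (2.1), some member of $\mathcal A_G$ has an orbit with at least two points. By decreasing $c$, we may therefore assume that $d$ is large. Let $F$ be the union of the twin-free orbits of size greater than $\sqrt d$. We construct two matrices.

*First matrix.* Partition $[d]$ into the following blocks:

- the twin classes of size at least two;
- the twin-free orbits with size in $[2,\sqrt d]$;
- the set $F$, if nonempty;
- pairs of fixed points of $G$, with at most one singleton left over.

The group $G$ preserves this partition. Set $w_B=\frac12\log(d/|B|)$ if $|B|\le d/2$, and $w_B=0$ otherwise. Define

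$$A_1=\sum_B\sqrt{w_B/|B|}\;\mathbf 1_B\mathbf 1_B^\top\in\mathcal A_G,\qquad\mu=\|A_1\|_F^2=\sum_B|B|w_B.$$

Let $P$ contain $\lfloor|B|/2\rfloor$ points of each block, and put $w_i=w_B$ for $i\in B\cap Q$.

For such $i$ and $j\in Q\setminus B$, we have $|\xi_i-\xi_j|^2\ge w_B/12$. If $|B|\ge2$, the coordinates in $B\cap P$ already give $w_B/3$. If $B$ is the singleton, use $A_{1,ii}=\sqrt{w_B}$ and $A_{1,jj}\le\sqrt{w_B/2}$. Moreover,

$$\frac{|B\cap Q|}{|Q|}\le\frac{|B|}{|B|+(d-|B|)/2}\le\sqrt{|B|/d}\le e^{-w_B}.$$

Lemma 1 applies with $\kappa=1/12$ and $w\ge\mu/2$. It gives $e^{c\mu}$ points at pairwise distance at least $c\|A_1\|_F$.

*Second matrix.* For each orbit $O\subseteq F$, take the matrix of Lemma 2. Its rows in $O$ have equal norms; rescale it so that they have norm one. Its squared operator norm is then at most $4\sqrt{|O|}\le4|O|d^{-1/4}$. These matrices occupy disjoint rows, so their sum $A_2$ satisfies

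$$\|A_2\|_F^2=|F|,\qquad\|A_2\|_{\rm op}^2\le4d^{3/4}.$$

For a random set $P$ of size $\lfloor d/2\rfloor$, each off-diagonal entry lies in $Q\times P$ with probability at least $1/4$. Since the diagonal vanishes, some $P$ has $\sum_{Q}|\xi_i|^2\ge|F|/4$. As $|\xi_i|\le1$, and $\xi_i=0$ outside $F$, at least $|F|/8$ indices satisfy $|\xi_i|^2\ge1/8$.

Give these indices weight $\frac18\log d$, give the others weight zero, and take $\kappa=1/(4\log d)$. If $j\in U_i$, then $|\xi_j-\xi_i|\le|\xi_i|/2$, so $\langle\xi_j,\xi_i\rangle\ge|\xi_i|^2/2$. But $\sum_j\langle\xi_j,\xi_i\rangle^2\le4d^{3/4}|\xi_i|^2$. Thus $|U_i|\le128d^{3/4}\le d^{-1/8}|Q|$ for large $d$. Lemma 1 gives $e^{c|F|\log d}$ points at pairwise distance at least $c\|A_2\|_F$.

*Comparison.* Let $t_i$ be the size of the twin class of $i$, and $B(i)$ its block. For $i\notin F$, we have $\log(d/t_i)\le2\log(d/|B(i)|)$. A block with $|B|>d/2$ satisfies $|B|\log(d/|B|)\le d-|B|\le3\mu$. The entropy bound on multinomial coefficients now gives

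$$H(G)\le\sum_i\log(d/t_i)\le10\mu+|F|\log d.$$

One of the two matrices, normalized, proves the proposition. ∎

## B COUNTING GROUPS AND UPPER BOUNDS

We use three published results.

- Every finite group is generated by two conjugate solvable subgroups (Aschbacher & Guralnick, 1982).
- The group $S_k$ has at most $2^{17k}$ conjugacy classes of maximal solvable subgroups (Pyber, 1993).
- A solvable subgroup of $S_k$ has order at most $24^{(k-1)/3}$ (Dixon, 1967).

**Lemma 3.** *For $k\ge2$, the subgroups of $S_k$ induce at most $e^{Ck\log k}$ orbit partitions of $[k]^2$.*

*Proof.* Write the subgroup as $\langle R,g\rangle$ with $R$ solvable. Suppose $R_0\le R$ has $q$ more orbits on $[k]^2$ than $R$. At least $q$ of its orbits occupy at most half of their $R$-orbit. Adjoining a uniform element of $R$ merges each of these with another orbit with probability at least $1/2$. Some element therefore lowers the excess to at most $3q/4$.

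Starting from the trivial group, we obtain $C\log k$ elements of $R$ generating a group with the same orbits as $R$. Together with $g$, they determine the partition. There are at most $2^{17k}k!$ choices of a maximal solvable group containing $R$, at most $e^{Ck\log k}$ choices of these elements inside it, and $k!$ choices of $g$. ∎

**Proof of Proposition 2.** We may assume $\Lambda\ge2$. Let $G\ne S_d$ have index at most $\Lambda$ and $k\ge2$ twin classes. Since $\prod n_a!\le(d-k+1)!$ and $d!\ge d^{d/2}$, we have $e^{H(G)}\ge(d!)^{(k-1)/d}\ge d^{(k-1)/2}$. By (5.1),

$$(k-1)\log d\le2H(G)\le C\log\Lambda.\tag{B.1}$$

In particular, $d^k\le\Lambda^C$. There are thus at most $\Lambda^C$ choices for the list of class sizes, and then $e^{H(G)}\le\Lambda^C$ choices for the classes. By Lemma 3, there are at most $\Lambda^C$ choices for the orbits of $G$ on ordered pairs of classes.

Since $G$ contains all permutations within classes, these data determine its orbits on $[d]^2$. They therefore determine $G$, by (2.1). ∎

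**Upper bounds in Theorem 1.** For $m\ge k$, any $m$ polynomials $p_i$ of degree at most $D$ in $k$ variables produce at most $2(2emD/k)^k$ patterns $(1[p_i>0])_i$ (Bartlett et al., 2019; GO, Lemma 3).

Take $k=\mathfrak C(\mathcal G)$ and $m\ge k$ shattered pairs. As in GO, parametrize $\mathbb W^G$ linearly by $k$ variables and apply this bound layer by layer. The first-layer preactivations are $md$ polynomials of degree one. Given their pattern, the second-layer preactivations are $md$ polynomials of degree at most two. Given both patterns, the $m$ outputs have degree at most three. Summing over $G$,

$$2^m\le8|\mathcal G|\,(6emd/k)^{3k}.$$

Since $3k\log_2(m/k)\le m/2+Ck$, this gives $m\le C(k\log d+\log|\mathcal G|)$. For part 1, $|\mathcal G|=1$. For part 2, $|\mathcal G|\le\mathfrak I(\mathcal G)^C$ by Proposition 2. ∎

**The two-layer comparison.** For $G=S_{d-p}$, the $p$ fixed rows involve $p(p+1)$ parameters and the other rows share $p+2$. Counting their patterns separately, and then those of the output, gives $2^m\le(Cm)^{Cp^2}(Cmd)^{p+2}$. With $p=\lceil\log d\rceil$, we get $m=O(p^2\log p)$.

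**Proof of Corollary 1 from Theorem 1.** A group with $k$ twin classes has $r(G)\le k^2+k$. By (B.1), $\mathfrak C\le C(1+\log\Lambda/\log d)^2$.

Conversely, the pointwise stabilizer of $q=\lfloor\log\Lambda/\log d\rfloor$ points is an isotropy group of index at most $d^q\le\Lambda$, and has $r\ge\max(2,q^2)$. Thus $\mathfrak C\log d\asymp\log d+\log^2\Lambda/\log d$, which dominates $\log\Lambda$. ∎

## C STATISTICAL LOWER BOUNDS

### C.1 THE DIMENSION TERM

We prove $\operatorname{Pdim}\mathcal F(\{G\})\ge c\,r\log d$, where $r=r(G)$. The pseudodimension is at least one, so assume $d\ge9$.

It suffices to shatter, with strict inequalities, using

$$\tilde N(x;A,B)=\mathbf 1^\top\sigma(B\sigma(Ax)),\qquad A,B\in\mathcal A_G.$$

Indeed, this is an instance of $\bar N$, and is the limit of $\lambda^{-1}N(x;A,\lambda B)$ as $\lambda\to\infty$.

Set $K=\lfloor(d-1)/4\rfloor$ and $\ell=\lfloor\log_2K\rfloor$. For $b\in[\ell]$ and $m\in[K]$, let $\beta_b(m)$ be the $b$th lowest binary digit of $m-1$. Let $\theta_{b,1},\dots,\theta_{b,2K}$ list the numbers $m\pm\beta_b(m)/2$, with multiplicity. For every $m\in[K]$,

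$$\sum_{l=1}^{2K}\sigma(m-\theta_{b,l})=m(m-1)+\beta_b(m)/2.\tag{C.1}$$

*Case $r<64$.* Let $x_b$ consist of the $\theta_{b,l}$ followed by entries equal to $K+1$. Its coordinate sum $s$ does not depend on $b$. Take

$$A=I,\qquad B=\frac{(m/s)J-I}{m(m-1)+1/4}.$$

By (C.1), $\tilde N(x_b)$ is above or below $1$ according as $\beta_b(m)$ is $1$ or $0$. This shatters $\ell$ points.

*Case $r\ge64$.* Choose a base point $k$ in each of the $t$ orbits of $G$ on $[d]$; note that $t^2\le r$. Let $r_k$ be the number of *suborbits* at $k$, that is, orbits of the stabilizer of $k$ on $[d]\setminus\{k\}$. Then $\sum_kr_k=r-t$. A zero-diagonal matrix $X\in\mathcal A_G$ is specified by choosing freely a value $X_{jk}$ on each suborbit.

At each $k$, arrange the $2\lfloor r_k/4\rfloor$ smallest suborbits in pairs. The remaining suborbits cover at least $(d-1)/2$ points. Choose a set $D_k$ of $2K$ of these points, indexed by $[2K]$. The total number of pairs is at least $(r-4t)/4\ge r/8$.

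Assign to each pair an arbitrary message $m\in[K]$. Let $X$ equal $m-v(m)$ on its first suborbit and $v(m)$ on its second, where

$$v(m)=\frac{m(m-1)+(d-2K-1)m}{d}.$$

Let $X$ vanish elsewhere, and take $A=I-\epsilon X$ and $B=J-dI$.

We now give an input reading digit $b$ of a given pair at $k$. Pick $j$ and $j'$ in its first and second suborbits. For large $s$, set

$$x_k=-\frac1\epsilon,\qquad x_l=\frac{s+\theta_{b,l}}d\ \ (l\in D_k),\qquad x_{j'}=\frac s{2d},\qquad x_j=s-x_{j'}-\sum_{l\in D_k}x_l,$$

and set all other entries to $-s$. This input does not depend on the messages, and $x_j\ge s/2-K$.

As $\epsilon\downarrow0$, we have $(Ax)_k\to-\infty$ and $(Ax)_l\to x_l+X_{lk}$ for $l\ne k$. For large $s$, the limiting hidden vector $h$ therefore equals $x_l$ on $D_k$, $x_j+m-v(m)$ at $j$, $x_{j'}+v(m)$ at $j'$, and zero elsewhere. Its sum is $s+m$. The second-layer preactivation $s+m-dh_l$ is

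- $m-\theta_{b,l}$ on $D_k$;
- negative at $j$;
- $s/2+m-dv(m)>0$ at $j'$;
- $s+m$ at the other $d-2K-2$ coordinates.

By (C.1) and the choice of $v$,

$$\tilde N(x)\longrightarrow(d-2K-\tfrac32)s+\beta_b(m)/2.$$

There are finitely many inputs and assignments of messages, so one large $s$ and then one small $\epsilon$ serve for all. The threshold $(d-2K-\frac32)s+\frac14$ shatters at least $r\ell/8$ inputs. ∎

### C.2 THE INDEX TERM

Define $\Phi_A(x)=\sum_i1[x_i>0](Ax)_i$. Let $g_A$ be the network obtained from $W^\star$ by replacing $W^{(1)}$ with $I+A$. Put $u=Ax$. Inspecting each unit, in either model, gives

$$g_A=T+\Phi_A+\sum_iR_i,\qquad|R_i|\le2|u_i|\,1[|x_i|\le|u_i|].\tag{C.2}$$

**Lemma 4.** $\|A\|_F\le4\|\Phi_A\|_2$ *and* $\|\Phi_A\|_4\le C\|\Phi_A\|_2$.

*Proof.* Write $x_k=s_k\rho_k$, with independent signs $s_k$ and magnitudes $\rho_k$. Then $\Phi_A=\sum_ka_k(s)\rho_k$, where $a_k=s_k\sum_i\frac{1+s_i}2A_{ik}$. Taking variances first in $\rho$ and then in $s$,

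$$\|\Phi_A\|_2^2\ge(1-\tfrac2\pi)\sum_k\mathbb Ea_k^2\ge\tfrac14(1-\tfrac2\pi)\|A\|_F^2.$$

For fixed $\rho$, $\Phi_A$ has degree at most two in $s$. Bonami's lemma (O'Donnell, 2014, Chapter 9) bounds its $L^4(s)$ norm by three times its $L^2(s)$ norm. For fixed $s$, it is a constant plus a linear form in the independent centered variables $\rho_k-\mathbb E\rho_k$. Its $L^4(\rho)$ norm is thus at most $C$ times its $L^2(\rho)$ norm. Minkowski's inequality gives

$$\|\Phi_A\|_4\le3\big\|\|\Phi_A\|_{L^2(s)}\big\|_{L^4(\rho)}\le3\big\|\|\Phi_A\|_{L^4(\rho)}\big\|_{L^2(s)}\le C\|\Phi_A\|_2.\qquad∎$$

**Lemma 5.** *For every isotropy group $G$ there is a set $\mathcal M$ of at least four matrices, each fixed by a conjugate of $G$, such that for distinct $A,A'\in\mathcal M$,*

$$\log|\mathcal M|\ge c\big(r(G)+\log[S_d:G]\big),\qquad\|\Phi_A\|_2\le1,\qquad\|\Phi_A-\Phi_{A'}\|_2\ge c.$$

*Proof.* Let $\mathcal X$ be the set from Proposition 1, and $\delta$ its separation constant. The space $M(d,d)$ is an orthogonal sum of at most seven irreducible $S_d$-representations (GO, Appendix B, for $d\ge4$; there are four for $d=2$ and six for $d=3$).

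In each summand, choose a maximal $\delta/6$-separated subset of the projection of $\mathcal X$. Two elements of $\mathcal X$ with the same nearest chosen points in every summand are within $\sqrt7\delta/3<\delta$, and hence coincide. So one chosen subset has at least $|\mathcal X|^{1/7}$ elements.

The projections are equivariant, so these elements are fixed by conjugates of $G$. On an irreducible summand, the invariant positive definite form $\|\Phi_A\|_2^2$ is a multiple of $\|A\|_F^2$. Rescaling and using (5.1) gives a set with the required norms and separation, of size at least $[S_d:G]^c$.

By volume comparison, the unit ball of $\mathcal A_G$ for the norm $\|\Phi_A\|_2$ also contains $2^{r(G)}\ge4$ points at pairwise distance at least $1/2$. Take the larger of the two sets. ∎

**Completion of the proof of Theorem 1.** Apply Lemma 5 to a group of largest index in $\mathcal G$. For distinct $A,A'\in\mathcal M$, Lemma 4 and the Paley–Zygmund inequality give $\Pr(|\Phi_A-\Phi_{A'}|\ge c_1)\ge c_1$ for an absolute $c_1\le1$. For $L=\sqrt{2/c_1}$, Chebyshev's inequality gives $\Pr(|\Phi_A|>L)\le c_1/2$. Hence a uniform threshold $\theta\in[-L-1,L+1]$ falls strictly between $\Phi_A(x)$ and $\Phi_{A'}(x)$ with probability at least an absolute $c_2>0$.

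Draw $m=\lceil2\log|\mathcal M|/c_2\rceil$ independent pairs $(x,\theta)$. By a union bound, some draw gives distinct patterns to all members of $\mathcal M$. We may also assume that it has no ties and no zero input coordinates.

Let $q$ be the size of the largest shattered subset. The Sauer–Shelah lemma gives $e^{cm}\le|\mathcal M|\le(em/q)^q$. Since $z\log(e/z)\to0$ as $z\downarrow0$, this forces $q\ge c'm$.

By (C.2), for small $\epsilon>0$ we have exactly $g_{\epsilon A}=T+\epsilon\Phi_A$ on these inputs. The networks $g_{\epsilon A}$ thus shatter $q$ pairs $(x,T(x)+\epsilon\theta)$. Their weights are fixed by members of $\mathcal G$, so $\operatorname{Pdim}\mathcal F(\mathcal G)\ge c\log\mathfrak I(\mathcal G)$. Section C.1 supplies the other term. ∎

### C.3 PROOF OF THEOREM 2

We first show, uniformly in $d$, that

$$\|g_A-T-\Phi_A\|_2^2\le C\|A\|_F^3\qquad\text{whenever }\|A\|_F\le1/4.\tag{C.3}$$

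Let $\alpha_i$ be the norm of row $i$ of $A$. For $i\ne j$, let $v_i,v_j$ be $u_i,u_j$ with the terms in $x_i$ and $x_j$ deleted. If $R_iR_j\ne0$, then (C.2) gives $|u_i|\le|v_i|+\alpha_i(|u_i|+|u_j|)$, and likewise for $j$. Adding these gives $|u_i|+|u_j|\le2(|v_i|+|v_j|)$. Consequently,

$$|x_i|\le|u_i|\le b_i:=|v_i|+2\alpha_i(|v_i|+|v_j|),$$

and likewise for $j$.

The pair $(b_i,b_j)$ is independent of $(x_i,x_j)$, and $\|b_i\|_4\le C\alpha_i$. As $\Pr(|x_i|\le b)\le b$, we obtain

$$\mathbb E|R_iR_j|\le4\,\mathbb Eb_i^2b_j^2\le C\alpha_i^2\alpha_j^2.$$

Deleting only $x_i$ gives, in the same way, $\mathbb ER_i^2\le C\alpha_i^3$. Summing proves (C.3).

Now take $\mathcal M$ from Lemma 5 and set $\epsilon^2=\min\{\epsilon_0^2,\ \log|\mathcal M|/(8n)\}$, with $\epsilon_0\le1/16$ a small absolute constant. By Lemma 4, $\|\epsilon A\|_F\le1/4$ for $A\in\mathcal M$, so the networks $g_{\epsilon A}$ are admissible in Theorem 2. By (C.3), for distinct $A,A'\in\mathcal M$,

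$$\|g_{\epsilon A}-T\|_2\le2\epsilon,\qquad\|g_{\epsilon A}-g_{\epsilon A'}\|_2\ge c\epsilon.$$

The Kullback–Leibler divergence between the sample laws under $g_{\epsilon A}$ and $T$ is $\frac n2\|g_{\epsilon A}-T\|_2^2\le\frac14\log|\mathcal M|$. By Fano's inequality, any rule for identifying a uniform $A\in\mathcal M$ errs with probability at least

$$1-\frac14-\frac{\log2}{\log|\mathcal M|}\ge\frac14.$$

Apply this to the rule selecting the network nearest to $\hat f$. It follows that $\mathbb E\|\hat f-g_{\epsilon A}\|_2^2\ge c\epsilon^2$ for some $A\in\mathcal M$, which is the claimed bound. ∎
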